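# Uniqueness and Selection of Equilibria in Differential Games of Competition for a Fluctuating Audience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content providers who pay a platform for visibility draw on a common, shrinking audience. De Pellegrini, Reiffers and Altman modeled this competition as a deterministic differential game. That game has a continuum of feedback equilibria when the providers are identical, so it does not predict how long campaigns last.

We let the remaining audience undergo geometric Brownian fluctuations. For every positive volatility, the infinite horizon game then has exactly one stationary Markov perfect equilibrium. This holds for any number $N\ge2$ of providers, arbitrary popularities and positive discount rates, and all tariffs whose marginal prices lie between two positive constants. Iterated best responses converge to the equilibrium geometrically from every stationary profile.

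As the noise vanishes, the equilibrium converges to an explicit equilibrium of the deterministic game. State-dependent nondegenerate volatilities that tend uniformly to zero give the same limit. With identical providers and linear tariffs, the limit is the longest and least profitable campaign in an interval of threshold equilibria. The other endpoint is the equilibrium previously stated to be unique. The uniqueness and selection theorems are proved for a class of common-pool depletion games with convex yields.

## I. Introduction

Video platforms sell visibility. The owner of a content can pay to have it placed higher in recommendation lists, where it collects views faster. When several contents cover the same event, a viewer won by one is lost to the others. Each provider must decide how hard to promote, and for how long, while its rivals deplete the same audience.

De Pellegrini, Reiffers and Altman [1] cast this decision as a differential game, with a view to predicting campaigns and pricing them. For identical providers they found an equilibrium in which everybody promotes until the total viewcount reaches a threshold $x^*$. They stated that it is the only symmetric equilibrium. For unequal providers they obtained approximate equilibria under small discounts, and conjectured that exact threshold equilibria exist.

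The uniqueness statement does not hold. A provider who stops paying may still reach the remaining viewers later for free, but this prospect is worth less when the rivals keep promoting. Ending a campaign is thus a coordination problem, and a whole interval $[x^*,x^\dagger]$ of thresholds is self-enforcing (Corollary 2). With three providers and the numerical parameters of [1], the longest of these campaigns lasts 4.6 times as long as the shortest. An existence theorem cannot say which one to expect.

We show that the ambiguity disappears once the size of the audience fluctuates. Geometric Brownian noise of any size leaves a single stationary equilibrium, with no symmetry assumption and no restriction on the strength of the interaction. We also determine its limit as the noise vanishes. In the symmetric case the limit is $x^\dagger$, and not $x^*$.

Sec. II discusses earlier work and Sec. III presents the model. Sec. IV studies best responses, and Sec. V deduces uniqueness. Sec. VI treats the vanishing noise regime. Secs. VII and VIII return to the linear tariffs of [1], and Sec. IX concludes.

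## II. Related works

The providers' game is due to [1]. The strategic behavior of viewers is studied in [2].

For nonzero-sum stochastic differential games, nondegenerate noise gives existence of equilibria under broad conditions [3], including bang-bang models [4], [5]. The work closest to ours is that of Ekström and Lindensjö [6], where players extract from a common diffusion with absorption, at no cost and with a common discount rate. They construct a symmetric threshold equilibrium and prove by a fixed point argument that threshold equilibria exist for unequal extraction rates.

Uniqueness is more delicate. Deterministic games on the line can have a continuum of feedback equilibria [7]. Their Hamilton–Jacobi systems can have one admissible solution, infinitely many, or none [8], and equilibrium payoffs can be unstable under small perturbations [9]. In a finite-state setting, [10] proves uniqueness by contraction under conditions on the parameters. For mean field games, selection has been established in linear-quadratic and potential models [11], [12].

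The idea that small shocks remove coordination equilibria is familiar from dynamic coordination games [13], [14] and global games [15]. From these works we borrow dominance regions and the comparison of strategies by translation. The contraction viewpoint on global games is due to Mathevet [16]. Those arguments use an exogenous fundamental and strategic complementarity. Here each player controls the noisy state, and a rival's effort at one state encourages promotion below that state but discourages it above.

Sec. VI also adapts the lattice argument for greatest equilibria [17], half-relaxed limits [18], and the transversality idea behind uniqueness for discontinuous ODEs [19].

*Novel contributions:* under assumptions (A1)–(A3) below, we prove:

- uniqueness among all measurable stationary profiles, for heterogeneous players and constant noise coefficients (Theorem 1);
- global geometric convergence of iterated best responses in the same setting (Theorem 1);
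- convergence to an explicit deterministic equilibrium as the noise vanishes, whatever its dependence on the state (Theorem 2).

We know of no earlier theorem of this scope for heterogeneous players who jointly control a diffusion. The infinite horizon existence conjecture of [1] follows as a by-product.

## III. System Model

| Symbol | Meaning |
|---|---|
| $y=1-x$, $s=\log y$ | remaining audience and its logarithm |
| $b_i\in\mathcal B_i$ | intensity chosen by player $i$ |
| $g_i,\ C_i,\ p_i$ | yield per unit of intensity, tariff, discount rate |
| $m_i$ | load: the depletion rate not caused by player $i$ |
| $W_i$ | value function |
| $\psi_i=g_i-W_i'$ | margin: yield net of the loss of future value |

As in [1], there are $N\ge2$ providers, and each viewer watches at most one of their contents. Provider $i$ has popularity $\lambda_i>0$ and chooses an acceleration $u_i\in[u_{\min},u_{\max}]$, where $1\le u_{\min}<u_{\max}$. It attracts the remaining viewers with intensity $b_i=\lambda_iu_i$. It earns one unit per view and pays $\gamma_i(u_i-u_{\min})$ per unit time, with $\gamma_i>0$.

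In [1] the remaining audience obeys $\dot y=-y\sum_jb_j$. We let people gain and lose interest at random:
$$dY_t=-Y_t\sum_jb_j\,dt+\sigma Y_t\,dB_t. \tag{1}$$
In particular, $Y$ may exceed the nominal size $1$ of the viewer base.

### A. Game model

With $S=\log Y$, this is a special case of the game
$$dS_t=-\Big(\alpha(S_t)+\sum_jb_j\Big)dt+\sqrt{2\varepsilon(S_t)}\,dB_t,\qquad J_i=\mathbb E\int_0^\infty e^{-p_it}\big[b_ig_i(S_t)-C_i(b_i)\big]dt. \tag{2}$$
Player $i$ maximizes $J_i$, with $p_i>0$. Its action set $\mathcal B_i\subset[0,\infty)$ is compact, with least element $\underline b_i$ and greatest element $\bar b_i$. The function $\alpha$ is bounded and Borel. The function $\varepsilon>0$ is continuous, bounded, and bounded away from zero. Put
$$\bar\varepsilon=\sup\varepsilon,\qquad \underline m=\inf\alpha+\min_i\sum_{j\ne i}\underline b_j,\qquad \bar A=\sup\alpha+\sum_j\bar b_j .$$
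We make three assumptions.

- **(A1)** $g_i\in C^2(\mathbb R)$, $g_i'>0$, and $0\le g_i''\le\ell g_i'$ for a constant $\ell>0$.
- **(A2)** All difference quotients of $C_i$ lie in a bounded interval $[c_i^-,c_i^+]$ with $c_i^->\inf g_i$.
- **(A3)** $\delta:=\underline m-\ell\bar\varepsilon>0$.

For (1) we have $g_i=e^s$, $\ell=1$ and $\alpha=\varepsilon=\sigma^2/2$, so (A3) holds for **every** $\sigma>0$. Assumption (A2) then allows any tariff with marginal prices between two positive constants, including nonconvex tariffs and finite menus.

Another example is extraction from a pool that declines at a constant rate $\alpha>0$, with increasing affine yields and quadratic costs. There $\ell$ can be taken arbitrarily small, so again every noise level is allowed.

**Definition 1.** A *strategy* is a Borel map $b_i:\mathbb R\to\mathcal B_i$, and strategies that agree a.e. are identified. An *equilibrium* (stationary Markov perfect equilibrium) is a profile in which each strategy is optimal against the others, from every initial state, among all nonanticipating controls.

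Equation (2) is understood in the weak sense. For each profile it has a solution, unique in law.

Let
$$H_i(z)=\max_{b\in\mathcal B_i}\{bz-C_i(b)\},$$
let $\beta_i(z)$ be the set of maximizers, and let $\bar\beta_i(z)=\max\beta_i(z)$. We use the following standard facts. The function $H_i$ is convex with slopes in $[\underline b_i,\bar b_i]$, and $\bar\beta_i$ is its right derivative. If $z<z'$, then $\max\beta_i(z)\le\min\beta_i(z')$. The set $\beta_i(z)$ is a singleton for all but countably many $z$. It equals $\{\underline b_i\}$ for $z<c_i^-$ and $\{\bar b_i\}$ for $z>c_i^+$.

## IV. Best response analysis

Fix a player and drop its index. The rivals enter its problem only through the *load* $m=\alpha+\sum_{j\neq i}b_j$. We allow any Borel load with $\underline m\le m\le\bar A-\bar b$.

### A. The margin

Choose $\nu>0$ with $\bar A\nu^2/\ell+\bar A\nu\le p/2$, and set $\omega(s)=e^{\ell s}+e^{-\nu s}$. The next lemma is proved in the Appendix.

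**Lemma 1.**

i. The value function $W$ is the only a.e. solution of
$$\varepsilon W''-mW'+H(g-W')=pW \tag{3}$$
with $W'$ locally Lipschitz and $|W|+|W'|=O(\omega)$. Moreover $|W|\le K\omega$, where $K$ depends only on $g,H,p,\ell,\nu$.

ii. Let $\psi=g-W'$. For every control $(b_t)$, with payoff $J$ from the state $s$,
$$W(s)-J=\mathbb E\int_0^\infty e^{-pt}\big[H(\psi(S_t))-b_t\psi(S_t)+C(b_t)\big]dt. \tag{4}$$
A strategy is a best response if and only if $b(s)\in\beta(\psi(s))$ a.e.

iii. $W$ is nondecreasing, so $\psi\le g$.

iv. For fixed $\varepsilon$, if the loads converge weak-* and the functions $H$ converge uniformly, then the value functions converge in $C^1_{\rm loc}$.

We always choose a version of a best response with $b(s)\in\beta(\psi(s))$ for every $s$.

Equation (3) can be written as
$$\varepsilon\psi'=F(s,\psi),\qquad F(s,z)=H(z)-m(s)\big(g(s)-z\big)+\varepsilon(s) g'(s)-pW(s). \tag{5}$$
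The slopes of $F$ in $z$ lie in $[\underline m,\bar A]$.

We shall often integrate from $+\infty$. Suppose that $\varepsilon u'=Au-f$, where $A$ takes values in $[\underline m,\bar A]$ and $u(r)=O(e^{\ell r})$ as $r\to+\infty$. Then
$$u(s)=\int_s^\infty k(s,r)f(r)\,dr,\qquad k(s,r)=\frac1{\varepsilon(r)}\exp\Big(-\int_s^r\frac A\varepsilon\Big), \tag{6}$$
because (A3) makes the boundary term vanish. Note that $1/\bar A\le\int_s^\infty k\,dr\le1/\underline m$. Taking $u=\psi-z$ gives
$$\psi(s)-z=-\int_s^\infty k_z(s,r)F(r,z)\,dr \tag{7}$$
for a kernel $k_z$ of this form.

**Lemma 2.** Let $M\ge\underline m$ and $z\le g(s)$, and suppose that
$$H(z)+\bar\varepsilon g'(s)<M\big(g(s)-z\big)+pW(s). \tag{8}$$
Then (8) also holds at every larger state. If in addition $m\ge M$ on $(s,\infty)$, then $\psi(s)>z$.

*Proof.* The first claim follows from $W'\ge0$ and $(Mg-\bar\varepsilon g')'\ge\delta g'$. If $m\geq M$ on $(s,\infty)$, it gives $F(r,z)<0$ for $r>s$. Now apply (7). ∎

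Take $M=\underline m$. Since $g$ is convex and increasing, $\underline mg-\bar\varepsilon g'\to\infty$ as $s\to\infty$. Also $W(s)\ge W(0)\ge-2K$ for $s\ge0$. Hence $\psi(s)\to\infty$ as $s\to\infty$, uniformly in the load. We may therefore fix $s_-<s_+$ such that, for all players and all loads,
$$\psi_i\le g_i<c_i^-\ \text{ on }(-\infty,s_-],\qquad \psi_i>c_i^+\ \text{ on }[s_+,\infty). \tag{9}$$
Every best response equals $\underline b_i$ on the first half-line and $\bar b_i$ on the second. The point $s_-$ does not depend on the noise.

### B. Best responses become monotone

From here to the end of Sec. V, $\alpha$ and $\varepsilon$ are constant.

Call a function $f$ *ordered from $s^*$* if $f(r)\le f(s)$ whenever $r<s$ and $s\ge s^*$. By (9), every best response is ordered from $s_+$. The next lemma shows that this property spreads downward.

**Lemma 3.** There is $\eta>0$, independent of the load, such that if $m$ is ordered from $s^*\in[s_-,s_+]$, then every best response is ordered from $s^*-\eta$. If $m$ is nondecreasing, then $\psi$ is strictly increasing and $\bar\beta\circ\psi$ is the only best response.

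*Proof.* If $r_1\le r_2$, $m(r_1)\le m(r_2)$ and $z\le g(r_2)$, then (A1), (A3) and $W'\ge0$ give
$$F(r_1,z)\ge F(r_2,z)+\delta\big(g(r_2)-g(r_1)\big). \tag{10}$$
Let $s\ge s^*$ and $z=\psi(s)$. By (10) and convexity, $F(r,z)\le F(s,z)-\delta g'(s)(r-s)$ for $r\ge s$. Insert this in (7), whose left side is zero. Since $\int_s^\infty k_z(s,r)(r-s)\,dr\ge\varepsilon/\bar A^2$, we get
$$F(s,\psi(s))\ge\varepsilon\delta\underline m\,g'(s)/\bar A^2>0 .$$
So $\psi$ is strictly increasing on $[s^*,\infty)$. If $m$ is nondecreasing, this argument applies at every $s\in\mathbb R$, which proves the last assertion.

Now put $\vartheta=\varepsilon\delta\underline m\,g'(s_-)/\bar A^2$ and $z_0=\psi(s^*)-\vartheta/(2\bar A)$. For $r\le s^*$, (10) gives $F(r,z_0)\ge F(s^*,z_0)\ge\vartheta/2$. Thus $\psi'>0$ a.e. on the set $\{r\le s^*:\psi(r)>z_0\}$. No component of this set can end before $s^*$. It is therefore an interval $(s_0,s^*]$ on which $\psi$ increases strictly, and $\psi\le z_0$ to its left.

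By (5), $\varepsilon\psi'\le H(g)+\varepsilon g'+pK\omega$. So $\psi'\le L$ on $[s_--1,s_+]$ for some $L>0$ independent of $m$. Hence
$$s^*-s_0\ge\min\{1,\vartheta/(2\bar AL)\}=:2\eta .$$
It follows that $\psi(r)<\psi(s)$ whenever $r<s$ and $s\ge s^*-\eta$. The monotonicity of $\beta$ completes the proof. ∎

### C. Best responses contract horizontal distances

For nondecreasing functions define
$$d(f,\tilde f)=\inf\{h\ge0:\ f(s-h)\le\tilde f(s)\le f(s+h)\text{ for all }s\}.$$
Let $\mathcal M_i$ be the set of nondecreasing right-continuous functions equal to $\underline b_i$ on $(-\infty,s_-)$ and to $\bar b_i$ on $[s_+,\infty)$. On $\mathcal M_i$, $d$ is the uniform distance between generalized inverses, so it is a complete metric.

**Lemma 4.** Let $m,\tilde m$ be loads generated by profiles in $\prod_j\mathcal M_j$, and let $\psi,\tilde\psi$ be the corresponding margins. Then $d(\psi,\tilde\psi)\le\kappa\, d(m,\tilde m)$, where
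$$\kappa=1-\frac{\delta}{\bar A\Lambda}\in(0,1),\qquad \Lambda=\frac{\bar A^2}{p\varepsilon}+\frac{2\bar A}{\delta}.$$

*Proof.* Let $h=d(m,\tilde m)$.

*Step 1: reduction to a smooth path.* Using the generalized inverse $\theta$, write
$$m(s)=m_-+\int_0^\Delta\mathbf 1\{s\ge\theta(v)\}\,dv .$$
Write $\tilde m$ in the same way, with $|\tilde\theta-\theta|\le h$. Let $\chi$ be smooth, nondecreasing, and equal to the unit step outside a small interval around $0$. For $\tau\in[0,1]$ put
$$m_\tau(s)=m_-+\int_0^\Delta\chi\big(s-(1-\tau)\theta(v)-\tau\tilde\theta(v)\big)\,dv .$$
With a dot denoting $\partial_\tau$, we have $|\dot m_\tau|\le h\,m_\tau'$.

Also replace $H$ by its convolution with a smooth even probability density of small support. The result is the Hamiltonian of a convex tariff on $[\underline b,\bar b]$ that satisfies (A2).

It suffices to prove that the smoothed margins satisfy
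$$|\dot\psi_\tau|\le\kappa h\,\psi_\tau'. \tag{11}$$
Indeed, $\psi_\tau(s+\kappa h\tau)$ is then nondecreasing in $\tau$, and $\psi_\tau(s-\kappa h\tau)$ is nonincreasing. Thus $d(\psi_0,\psi_1)\le\kappa h$, and Lemma 1(iv) removes the smoothing.

Drop the index $\tau$, and put
$$P=W'\ge0,\qquad A=m+H'(\psi),\qquad \mathcal Lu=\varepsilon u''-Au'-pu .$$
The function $A$ is $C^1$ and constant near $\pm\infty$. By Lemma 3 it is nondecreasing.

*Step 2: the Green function.* Let $u_+$ and $u_-$ be the increasing and decreasing positive solutions of $\mathcal Lu=0$. Their Wronskian $Q=u_+'u_--u_+u_-'$ satisfies $\varepsilon Q'=AQ$. The resolvent $G=(-\mathcal L)^{-1}$ has the kernel [20]
$$G(s,r)=\frac{u_+(s\wedge r)\,u_-(s\vee r)}{\varepsilon Q(r)} .$$
The function $pG(s,\cdot)$ is a probability density. By Itô's formula, $u=-G\mathcal Lu$ whenever $u,u',u''=O(\omega)$.

Let $\rho=u_+'/u_+$. The function $G(\cdot,r)$ increases up to $r$ and decreases afterwards, so
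$$G(\xi,r)\le G(r,r)\le\frac1{\varepsilon\rho(r)}\quad\text{for all }\xi,r. \tag{12}$$
Differentiating $\varepsilon\rho'+\varepsilon\rho^2-A\rho=p$ gives
$$\varepsilon\rho''+(2\varepsilon\rho-A)\rho'=A'\rho\ge0 .$$
Since $\rho$ is constant near $-\infty$, it is nondecreasing.

Let $\Phi$ be the distribution function of $pG(s,\cdot)$. We have $\varepsilon(u_+'/Q)'=pu_+/Q$. Moreover $u_+'/Q\to0$ at $-\infty$, where $\varepsilon\rho>A$. Hence, for $\xi\le s$,
$$\Phi(\xi)=\varepsilon\rho(\xi)G(s,\xi)\le\varepsilon\rho(s)G(s,\xi).$$
Integration yields
$$\int pG(s,\xi)(s-\xi)^+\,d\xi=\int_{-\infty}^s\Phi\le\frac{\varepsilon\rho(s)}p. \tag{13}$$

*Step 3: the key estimate.* Differentiating (5) gives
$$\varepsilon\psi''-A\psi'=-\big(m'P+mg'-\varepsilon g''+pP\big). \tag{14}$$
Here $m'P\ge0$, $mg'\ge\varepsilon g''$ and $P+\psi=g$. So $\mathcal L\psi\le-pg$, and hence $\psi\ge pGg$. By the convexity of $g$,
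$$P(s)\le\int pG(s,\xi)\big(g(s)-g(\xi)\big)d\xi\le g'(s)\int pG(s,\xi)(s-\xi)\,d\xi. \tag{15}$$
Combining (12), (13) and (15), we obtain
$$p\,P(r)\,G(\xi,r)\le g'(r)\qquad\text{for all }\xi,r. \tag{16}$$

The last integral in (15) also equals $(GA)(s)$, by the identity $u=-G\mathcal Lu$ for $u(\xi)=\xi$. Thus $pP\le\bar Ag'$.

By (6) and (14),
$$\psi'(s)=\int_s^\infty k(s,r)\big[m'P+mg'-\varepsilon g''+pP\big](r)\,dr. \tag{17}$$
We have $k(s,r)g'(r)\le\varepsilon^{-1}g'(s)e^{-\delta(r-s)/\varepsilon}$ and $\int m'\le\bar A$. Together with $pP\le\bar Ag'$, these give
$$\psi'\le\Lambda g'. \tag{18}$$

*Step 4: variation of the load.* The difference $D=W_{\tau+\zeta}-W_\tau$ solves
$$\varepsilon D''-\hat AD'-pD=(m_{\tau+\zeta}-m_\tau)P,$$
where $\hat A$ is $m_{\tau+\zeta}$ plus the mean slope of $H$ between $\psi_\tau$ and $\psi_{\tau+\zeta}$. The right side is supported in a fixed compact set and is uniformly $O(\zeta)$. Hence $D=O(\zeta)$ uniformly, by Itô's formula, and $D'=O(\zeta)$ uniformly, by (6).

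It follows that $\hat A-A=O(\zeta)$ and $\mathcal LD=\zeta\dot mP+O(\zeta^2)$. The same two estimates now give $D=-\zeta G(\dot mP)+O(\zeta^2)$ in $C^1$. Therefore
$$\dot\psi(s)=\int\partial_sG(s,r)\,\dot m(r)P(r)\,dr. \tag{19}$$
By (5), $\psi'$ is jointly continuous in $(\tau,s)$, so the chain rule used in Step 1 is valid.

Away from $r$, the function $v=\partial_sG(\cdot,r)$ solves $\varepsilon v'=Av+pG(\cdot,r)$. At $r$ it jumps by $-1/\varepsilon$. Integrating from $+\infty$ gives
$$\partial_sG(s,r)=k(s,r)\mathbf 1\{r>s\}-p\int_s^\infty k(s,\xi)G(\xi,r)\,d\xi .$$
For $r>s$ the left side is nonnegative, so $|\partial_sG(s,r)|\le k(s,r)$. For $r<s$, (16) gives
$$|\partial_sG(s,r)|\,P(r)\le g'(r)\int_s^\infty k(s,\xi)\,d\xi .$$
Moreover $\int_{-\infty}^sm'g'\le(m(\xi)-\underline m)g'(\xi)$ for $\xi\ge s$, because $m$ and $g'$ are nondecreasing. Substituting these bounds in (19),
$$|\dot\psi(s)|\le h\int_s^\infty k(s,r)\big[m'P+(m-\underline m)g'\big](r)\,dr .$$
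Compare this with (17), using $mg'-\varepsilon g''\ge(m-\underline m)g'+\delta g'$ and $P\ge0$. We find
$$|\dot\psi|\le h\big(\psi'-\delta g'/\bar A\big).$$
By (18), this implies (11). ∎

**Remark 1.** The kernel in (19) changes sign at $r=s$, which is the failure of strategic complementarity noted in Sec. II. The part $r>s$ is absorbed by the term $m'P$ of (17), as in a translation argument. Estimate (16) controls the part $r<s$. Because its constant is exactly one, no smallness condition is needed.

## V. Uniqueness of the Nash Equilibrium

Let $\mathcal R_i^0$ be the set of all strategies of player $i$. Let $\mathcal R_i^{n+1}$ be the set of its best responses to the loads $\alpha+\sum_{j\ne i}b_j$, where each $b_j$ lies in the convex hull of $\mathcal R_j^n$. These are the strategies that survive $n+1$ rounds of elimination of those that are never a best response.

**Theorem 1 (Uniqueness and global stability).** Assume (A1)–(A3), with $\alpha$ and $\varepsilon>0$ constant. The game (2) has exactly one equilibrium $b^*$, and each $b_i^*$ is nondecreasing. Moreover, there are $n_0$ and $\kappa<1$ such that, for $n\ge n_0$, every $b\in\mathcal R_i^n$ is nondecreasing and satisfies
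$$d(b,b_i^*)\le\kappa^{\,n-n_0}(s_+-s_-).$$
In particular, iterated best responses converge to $b^*$ from every profile of strategies.

*Proof.* Equip $\mathcal M=\prod_i\mathcal M_i$ with the metric $\max_id$. By (9) and Lemma 3, the best response map $b\mapsto(\bar\beta_i\circ\psi_i)_i$ sends $\mathcal M$ into itself.

If two profiles are within distance $h$, so are the loads they generate. By Lemma 4 their margins are within distance $\kappa h$, where $\kappa$ is the largest of the players' constants. Composition with the nondecreasing $\bar\beta_i$ preserves this bound. The map is therefore a contraction. Its fixed point $b^*$ takes values in $\prod_i\mathcal B_i$ and is an equilibrium.

Being ordered from a given point is preserved by sums and convex combinations. By (9) and Lemma 3, every element of $\mathcal R_i^{n+1}$ is ordered from $\max\{s_+-n\eta,\,s_-\}$, where $\eta$ is the smallest of the players' constants. It is also constant below $s_-$. So $\mathcal R_i^{n_0}\subset\mathcal M_i$ for some $n_0$, up to null sets.

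The set $\mathcal M_i$ has diameter at most $s_+-s_-$, and its balls are convex. The estimate follows by induction. Every equilibrium belongs to $\prod_i\mathcal R_i^n$ for all $n$, so it equals $b^*$. ∎

## VI. Vanishing noise regime

The constant $\kappa$ tends to one as $\varepsilon\to0$, so the limit needs a separate argument. This argument also covers state-dependent noise.

Keep (A1) and (A2), and fix a constant $\alpha_0$ with
$$\underline\mu:=\alpha_0+\min_i\sum_{j\neq i}\underline b_j>0 .$$
The *deterministic game* is (2) with $\varepsilon=0$ and $\alpha=\alpha_0$. The game of [1] has $\alpha_0=0$. The state decreases at a speed bounded away from zero and infinity, so each profile generates a unique absolutely continuous trajectory.

For $s\in\mathbb R$ and $w\in\mathbb R^N$, let $\Gamma(s,w)$ be the static game on $\prod_i\mathcal B_i$ with payoffs
$$\pi_i(b)=\frac{b_ig_i(s)-C_i(b_i)-p_iw_i}{\alpha_0+\sum_jb_j}.$$
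This is the profit per unit of depletion, net of interest on the continuation value.

Inequalities between vectors are componentwise. Put $\mu_i(z)=\alpha_0+\sum_{j\ne i}\bar\beta_j(z_j)$ and
$$Z(s,w)=\big\{z\le g(s):\ H_i(z_i)\le\mu_i(z)\big(g_i(s)-z_i\big)+p_iw_i\ \text{ for all }i\big\}. \tag{20}$$

**Lemma 5.**

i. $Z(s,w)$ has a greatest element $\Psi(s,w)$. Each component of $\Psi$ is nondecreasing in $w$ and strictly increasing in $s$.

ii. There is $K_0$ such that $\Psi(s,w+\eta\mathbf 1)\le\Psi(s+K_0\eta,w)$ for all $s\ge s_-$ and $\eta\ge0$.

iii. Suppose that $p_iw_i\le H_i(g_i(s))$ for all $i$. Then the $N$ constraints on the $H_i$ in (20) are equalities at $\Psi$. The profile $(\bar\beta_i(\Psi_i))_i$ is the greatest pure Nash equilibrium of $\Gamma(s,w)$, and its payoff vector is $g(s)-\Psi$.

*Proof.* i. The set $Z$ contains all sufficiently negative vectors and is bounded above. Each $\mu_i$ is nondecreasing and upper semicontinuous, so $Z$ is closed and stable under componentwise maxima. It therefore has a greatest element. The set grows with $w$. If $s'>s$ and $z\in Z(s,w)$, then $z+\eta\mathbf 1\in Z(s',w)$ for small $\eta>0$.

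ii. With $K_0=\max_ip_i/(\underline\mu\,g_i'(s_-))$, we have $Z(s,w+\eta\mathbf 1)\subset Z(s+K_0\eta,w)$.

iii. If the $i$-th constraint were strict, the hypothesis would force $\Psi_i<g_i(s)$. We could then increase $\Psi_i$ slightly and stay in $Z$, which is impossible.

Next fix a load value $m>0$, and let $z_i$ be the unique root of $H_i(z_i)=m(g_i-z_i)+p_iw_i$. For every $b\in\mathcal B_i$,
$$bg_i-C_i(b)-p_iw_i\le(m+b)(g_i-z_i),$$
with equality exactly when $b\in\beta_i(z_i)$. So the best replies to $m$ in $\Gamma$ form the set $\beta_i(z_i)$, and they earn $g_i-z_i$. Hence $(\bar\beta_i(\Psi_i))_i$ is a Nash equilibrium with the stated payoffs.

Let $b$ be any pure Nash equilibrium, and write its payoffs as $g-z$. They are nonnegative by the hypothesis, and $b_j\le\bar\beta_j(z_j)$ for all $j$. Thus $z\in Z$, so $z\le\Psi$ and $b_j\le\bar\beta_j(\Psi_j)$. ∎

Let $W^{\rm idle}$ be the payoff vector of the deterministic game when each player always chooses $\underline b_i$.

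**Theorem 2 (Selection).** Assume (A1), (A2) and $\underline\mu>0$.

i. Exactly one locally Lipschitz function $W:\mathbb R\to\mathbb R^N$ satisfies
$$W=W^{\rm idle}\ \text{ on }(-\infty,s_-],\qquad W'=g-\Psi(s,W)\ \text{ a.e. on }(s_-,\infty). \tag{21}$$
The profile $b_i^0(s)=\bar\beta_i\big(\Psi_i(s,W(s))\big)$ is a nondecreasing equilibrium of the deterministic game, with values $W$. At each state $s$, it is the greatest pure Nash equilibrium of $\Gamma(s,W(s))$.

ii. Let $\varepsilon_n(\cdot)$ and $\alpha_n(\cdot)$ be coefficients as in Sec. III, with $\sup\varepsilon_n\to0$ and $\sup|\alpha_n-\alpha_0|\to0$. Let $b^n$ be any equilibrium of the $n$-th game, with values $W^n$. Then $W^n\to W$ locally uniformly and $b^n\to b^0$ a.e.

*Proof.* Consider a sequence as in (ii). At least one exists, by Theorem 1 with constant coefficients. For large $n$, (A3) holds and $\underline m_n\ge\underline\mu/2$. We may also use a common $\bar A$. Write $\psi^n=g-(W^n)'$.

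*Step 1: compactness.* By Lemma 1, $|W_i^n|\le K\omega$ uniformly in $n$, and $\psi^n\le g$. Lemma 2, with $M=\underline m_n$ and $z$ very negative, bounds $\psi^n$ from below on compact sets, uniformly in $n$. So along a subsequence $W^n$ converges locally uniformly to a nondecreasing, locally Lipschitz function $W$.

Equation (3) gives $\varepsilon_n(W_i^n)''\ge p_iW_i^n-H_i(g_i)$. If $p_iW_i>H_i(g_i)$ at some point, then $(W_i^n)''\to\infty$ uniformly on an interval. This contradicts the bound on $(W_i^n)'$. Hence
$$p_iW_i\le H_i(g_i)\quad\text{everywhere}. \tag{22}$$
Put $\psi(s)=\Psi(s,W(s))$. Its components are strictly increasing.

*Step 2: lower bound.* Fix $s_0<s_1$ and let $z=\psi(s_0)$. Put
$$M_i^n=\inf\alpha_n+\sum_{j\ne i}\bar\beta_j(z_j).$$
Then $M_i^n\ge\underline m_n$ and $M_i^n\to\mu_i(z)$. Since $z\in Z(s_0,W(s_0))$ and $g_i(s_1)>g_i(s_0)$, inequality (8) holds at $s_1$ for every $i$ and all large $n$, with the values $z_i$ and $M_i^n$. By Lemma 2 it holds on all of $[s_1,\infty)$.

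For such $n$, we claim that $\psi_j^n>z_j$ on $[s_1,\infty)$ for all $j$. This is true near $+\infty$. If the claim fails, there is a largest $s\ge s_1$ with $\psi_i^n(s)\le z_i$ for some $i$. On $(s,\infty)$ every rival plays at least $\bar\beta_j(z_j)$, so the load of player $i$ is at least $M_i^n$ there. Lemma 2 then gives $\psi_i^n(s)>z_i$, a contradiction.

Thus $\liminf_n\psi^n(s)\ge\psi(s-)$ for every $s$.

*Step 3: upper bound.* Define
$$\bar z_j(s)=\limsup_n\ \sup_{r\le s}\psi_j^n(r).$$
This function is finite, nondecreasing and at most $g_j$. Let $s$ be a continuity point of $\bar z$, and put $z=\bar z(s)$. We show that $z\in Z(s,W(s))$.

Suppose that the $i$-th constraint fails. By the right-continuity of $\mu_i$, we can choose $\eta>0$ and then $s'>s$ such that $\bar z_j(s')<z_j+\eta$ for all $j$, and
$$H_i(z_i-\eta)>\big(\mu_i(z+\eta\mathbf 1)+\eta\big)\big(g_i(s')-z_i+\eta\big)+p_iW_i(s')+2\eta .$$
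For large $n$, the load of player $i$ is at most $\mu_i(z+\eta\mathbf 1)+\eta$ on $(-\infty,s']$. By (5), it follows that
$$\varepsilon_n(\psi_i^n)'\ge\eta\quad\text{a.e. on }\{r\le s':\psi_i^n(r)>z_i-\eta\}.$$
For infinitely many $n$ this set contains a point $r\le s$, and it then contains all of $[r,s']$. For these $n$,
$$\psi_i^n(s')\ge z_i-\eta+\eta(s'-s)/\bar\varepsilon_n\to\infty .$$
This contradicts $\psi_i^n\le g_i$. Hence $\limsup_n\psi^n(s)\le\bar z(s)\le\psi(s)$.

*Step 4: the limit is an equilibrium.* By Steps 2 and 3, $\psi^n\to\psi$ outside a countable set. Bounded convergence gives $W'=g-\psi$ a.e. Since $\psi_i$ is strictly increasing, $\beta_i(\psi_i(s))$ is a singleton for all but countably many $s$. Hence $b_i^n\to b_i^0=\bar\beta_i\circ\psi_i$ a.e.

By (22), Lemma 5(iii) applies at every state. It identifies $b^0(s)$ as the greatest equilibrium of $\Gamma(s,W(s))$, and it gives
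$$p_iW_i=H_i(g_i-W_i')-\Big(\alpha_0+\sum_{j\ne i}b_j^0\Big)W_i'\quad\text{a.e.}$$
Every deterministic trajectory is bi-Lipschitz, so it spends no time in null sets. The chain rule and the bound $|W_i|\le K\omega$ then give (4) for the deterministic game. So $b^0$ is an equilibrium with values $W$. Below $s_-$ we have $\psi_i\le g_i<c_i^-$, so $W=W^{\rm idle}$ there. Thus $W$ solves (21).

*Step 5: uniqueness for (21).* Let $W$ and $\tilde W$ be solutions that agree up to some $s_1\ge s_-$. Both are nondecreasing on $[s_-,\infty)$, because $\Psi\le g$. So are $\psi=\Psi(\cdot,W)$ and $\tilde\psi=\Psi(\cdot,\tilde W)$.

For $s_2>s_1$, let $D=\max_{[s_1,s_2]}\|W-\tilde W\|_\infty$. Lemma 5(i) and (ii) give $\psi(r)\le\tilde\psi(r+K_0D)$ on $[s_1,s_2]$. For $s$ in this interval,
$$\tilde W_i(s)-W_i(s)\le\int_{s_1}^s\big[\tilde\psi_i(r+K_0D)-\tilde\psi_i(r)\big]dr\le K_0D\big[\tilde\psi_i(s_2+K_0D)-\tilde\psi_i(s_1+)\big].$$
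The same bound holds with the roles exchanged. As $s_2\downarrow s_1$, both $D$ and the last bracket tend to zero. So $D\le D/2$ for $s_2$ close to $s_1$, and the two solutions agree beyond $s_1$. By continuity they agree everywhere.

The limit therefore does not depend on the subsequence. The full sequence $W^n$ converges, and Steps 2–4 apply to it. ∎

**Remark 2.** Step 2 explains the selection. With a very large audience, everybody promotes. Noise keeps slightly larger audiences within reach, so promotion spreads downward from that region for as long as it can sustain itself.

**Remark 3.** If each $\mathcal B_i$ is an interval and each $C_i$ is convex, equilibria also exist for state-dependent coefficients satisfying (A3). The strategy sets are convex and weak-* compact. By Lemma 1(ii) and (iv), the best response correspondence has nonempty convex values and a closed graph. The Fan–Glicksberg theorem then applies, as in [3].

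## VII. Threshold equilibria for linear tariffs

We return to the game of [1], with dynamics (1). Here
$$\underline b_i=\lambda_iu_{\min},\qquad \bar b_i=\lambda_iu_{\max},\qquad C_i(b)=c_i(b-\underline b_i),\qquad c_i=\gamma_i/\lambda_i .$$
For a set $I$ of providers, let $a_{-i}(I)$ be the total intensity of the rivals of $i$ when those in $I$ use $u_{\max}$ and the others use $u_{\min}$. With $W$ as in (21), call $I$ *sustainable at $y$* if
$$y\ge c_i\quad\text{and}\quad a_{-i}(I)(y-c_i)+p_iW_i(\log y)\ge c_i\underline b_i\qquad\text{for all }i\in I. \tag{23}$$

**Corollary 1 (Asymmetric providers).** For all $\lambda_i,\gamma_i,p_i>0$ and $\sigma>0$, the game has exactly one equilibrium. In it, provider $i$ uses $u_{\max}$ above a threshold $y_i(\sigma)$ and $u_{\min}$ below it.

As $\sigma\to0$, the thresholds converge to limits $y_i^0$ that form an equilibrium of the deterministic game. In this equilibrium, the providers who accelerate at $y$ form the largest set sustainable at $y$. Moreover,
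$$\min_{I\ni i}\max_{j\in I}\ c_j\frac{a_{-j}(I)+\underline b_j}{a_{-j}(I)+p_j}\ \le\ y_i^0\ \le\ \min_{I\ni i}\max_{j\in I}\ c_j\frac{a_{-j}(I)+\underline b_j}{a_{-j}(I)}. \tag{24}$$

*Proof.* Here $\bar\beta_i(z)$ equals $\bar b_i$ for $z\ge c_i$ and $\underline b_i$ otherwise, and $H_i(c_i)=c_i\underline b_i$. Theorems 1 and 2 give uniqueness, the threshold form and convergence.

If $I$ is sustainable, take $z_i=c_i$ on $I$ and $z_i$ very negative elsewhere. Then $z\in Z$, so $\Psi_i\ge c_i$ on $I$. Conversely, the set $\{i:\Psi_i\ge c_i\}$ is sustainable, because lowering these components to $c_i$ preserves the constraints in (20). Finally, (24) follows from (23) and $0\le W_i\le y$. ∎

The two sides of (24) coincide in the limit of vanishing discounts, which gives a closed formula in that regime.

For positive discounts, the limit can be computed by piecewise integration, as suggested in [1]. While the accelerating set is constant, with $a=\sum_jb_j$,
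$$W_i=\frac{b_iy}{p_i+a}-\frac{c_i(b_i-\underline b_i)}{p_i}+K_i\,y^{-p_i/a}.$$
Start at small $y$ with the empty set and $K_i=0$. Increase $y$ until a larger set becomes sustainable, pass to the largest such set, and adjust the $K_i$ by continuity. There are at most $N$ updates.

For identical providers, put $q=\underline b/(p+N\underline b)$ and
$$y^\dagger=c\,\frac{(N-1)\bar b+\underline b}{(N-1)\bar b+pq},\qquad y^*=c\,\frac{N\underline b}{(N-1)\underline b+pq}=c\,\frac{p+N\underline b}{p+(N-1)\underline b}. \tag{25}$$
Since $pq<\underline b$, we have $c<y^\dagger<y^*$. The threshold of [1] is $x^*=1-y^*$. We write $x^\dagger=1-y^\dagger$.

**Corollary 2 (Symmetric providers).** Without noise, every common threshold $\hat y\in[y^\dagger,y^*]$ is an equilibrium. Raising the threshold within this interval strictly increases all payoffs at states above the original threshold. Vanishing noise selects $y^\dagger$.

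*Proof.* Let $W$ be the payoff under the threshold $\hat y$, and let $b$ be the common action. Primes still denote derivatives in $s=\log y$. Then
$$NbW'+pW=b(y-c)+c\underline b. \tag{26}$$
With $\psi=y-W'$, this reads
$$Nb(\psi-c)=(N-1)b(y-c)+pW-c\underline b .$$
Below $\hat y$ we have $W=qy$, and the right side is nonpositive because $y\le y^*$. The running payoff is nondecreasing in $y$, since $\hat y>c$, so $W\ge q\hat y$ above $\hat y$. There the right side is nonnegative because $\hat y\ge y^\dagger$. Thus $b\in\beta(\psi)$ a.e., and the verification in Step 4 of Theorem 2 shows that the profile is an equilibrium.

Next take thresholds $\hat y_1<\hat y_2$ in the interval, with payoffs $W^{(1)}$ and $W^{(2)}$. The difference $D=W^{(2)}-W^{(1)}$ vanishes at $\hat y_1$. By (26),
$$N\bar bD'+pD=(\bar b-\underline b)\Big(c-\frac{py}{p+N\underline b}\Big)>0\quad\text{on }(\hat y_1,\hat y_2),$$
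and $N\bar bD'+pD=0$ above $\hat y_2$. Hence $D>0$ above $\hat y_1$.

Finally, the selected equilibrium is symmetric by uniqueness, and $W=qy$ up to its threshold. By (23), the set of all providers first becomes sustainable at $y^\dagger$. ∎

## VIII. Numerical Results

We evaluate (25) at the parameters used in [1]: $\gamma=0.7\lambda$, $p=\lambda$, $u_{\min}=1$ and $u_{\max}=10$. A campaign that starts at viewcount $0$ and stops at $x$ lasts $-\log(1-x)/(N\bar b)$. The undiscounted fees are proportional to this duration.

| $N$ | $x^*$ of [1] | selected $x^\dagger$ | ratio of durations |
|---|---|---|---|
| 3 | 0.067 | 0.274 | 4.64 |
| 5 | 0.160 | 0.285 | 1.93 |
| 10 | 0.230 | 0.293 | 1.33 |
| 30 | 0.277 | 0.298 | 1.09 |

Both thresholds tend to $1-\gamma/\lambda=0.3$ as $N\to\infty$. This is the viewcount at which promotion stops covering its current cost. The selected threshold is already close to it with three providers, so selection matters most in concentrated markets.

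## IX. Conclusions

With geometric Brownian fluctuations of the audience, the infinite horizon promotion game has a single stationary equilibrium, and iterated best responses find it. As the fluctuations vanish, the providers coordinate at each state on the most intense promotion that is self-enforcing there, given their continuation values.

*Practical implications.*

a) *Pricing:* each system of tariffs satisfying (A2) induces exactly one stationary equilibrium of the noisy game. The platform's expected revenue is therefore a well-defined function of its tariffs.

b) *Budget caps:* the threshold $x^*$ of [1] does not depend on $u_{\max}$. The selected threshold $x^\dagger$ increases with $u_{\max}$ and tends to $1-\gamma/\lambda$ as $u_{\max}\to\infty$, even with two providers.

c) *Overpromotion:* identical providers would all gain by stopping at $x^*$ rather than $x^\dagger$. That agreement is self-enforcing in the fluid model, but it is not a limit of stationary equilibria under the noise considered here.

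*Future works.* Our results concern stationary strategies. We have not excluded equilibria that depend on calendar time or on the history of play, and we have not treated the finite horizon. Uniqueness at a fixed state-dependent volatility also remains open. Word-of-mouth diffusion makes the yield non-monotone and falls outside (A1).

## Appendix

### Proof of Lemma 1

For any Borel $A$ with values in $[\underline m,\bar A]$, (A3) and the choice of $\nu$ give
$$\varepsilon\omega''-A\omega'-p\omega\le-\tfrac p2\,\omega. \tag{27}$$
By (A1), $|g|=O(\omega)$. Choose $K$ with $|H(g)|\le pK\omega/2$. Any solution of (3) satisfies
$$\varepsilon W''-AW'-pW=-H(g), \tag{28}$$
where $A$ is $m$ plus a difference quotient of $H$. This $A$ takes values in $[\underline m,\bar A]$.

*Existence.* Equation (3) is globally Lipschitz in $(W,W')$. Solve it on $[-n,n]$ with $W(-n)=0$ and $W'(-n)=v$. The value $W(n)$ is continuous in $v$. By (28), $W''$ is bounded below, uniformly in $v$, as long as $W,W'\ge0$. Hence $W(n)\to\infty$ as $v\to\infty$, and symmetrically $W(n)\to-\infty$ as $v\to-\infty$. Some $v$ therefore gives $W(n)=0$.

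For this solution, the maximum principle with (27) and (28) gives $|W|\le K\omega$. The mean value theorem and Gronwall's inequality on unit intervals then give
$$|W'|+|W''|\le K'\omega, \tag{29}$$
with $K'$ independent of $n$ and $m$. As $n\to\infty$, a subsequence converges in $C^1_{\rm loc}$ to a solution on $\mathbb R$ with the same bounds.

*Verification.* Let $W$ be any solution in the class of part (i). Under any control the coefficients of (2) are bounded, so $S_t$ has all exponential moments. By (27), $\mathbb E\,e^{-pt}\omega(S_t)\le e^{-pt/2}\omega(s)$. Itô's formula, which holds for functions with a locally Lipschitz derivative when the diffusion is nondegenerate [21], now gives (4).

The integrand in (4) is nonnegative, and it vanishes under the feedback $\bar\beta\circ\psi$. So $W$ is the value function, which proves uniqueness. Under any strategy, the expected discounted occupation measure of $S$ is equivalent to Lebesgue measure. This gives the criterion in (ii).

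*Monotonicity.* Let $s<\tilde s$, and let $S$ be optimally controlled from $s$. Let $\tilde S$ be an independent process that starts at $\tilde s$ and uses the myopic feedback $\bar\beta\circ g$. The process that follows $\tilde S$ until the two meet, and follows $S$ afterwards, is admissible from $\tilde s$. Before the meeting its running payoff is $H(g(\tilde S_t))\ge H(g(S_t))$, which is at least that of $S$. After the meeting the running payoffs agree. Hence $W(\tilde s)\ge W(s)$.

*Stability.* Along a sequence as in (iv), the bounds $|W|\le K\omega$ and (29) hold uniformly. The value functions are thus precompact in $C^1_{\rm loc}$, and every limit point solves the limiting equation. Uniqueness identifies the limit. ∎
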